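# Rank Tests, Polynomial Inapproximability of $\ell_p$ Minimization under a Reverse $\ell_q$ Constraint for $p,q<2$ Assuming ETH, and Applications

Claude

*Autonomous unpublished manuscript*

We study the reverse convex program $\min\{\|Bx\|_p:\|x\|_q\ge1\}$ and the convex maximization problem which is its quasiconjugate dual. Assuming the Exponential Time Hypothesis, we prove that for fixed rational $p,q\in[1,2)$ there is $c>0$ such that neither optimal value can be approximated in polynomial time within the factor $m^c$, where $m$ is the number of rows of $B$. The proof rounds a feasible point to a binary matrix in which a Boolean formula has been stored along induced matchings. Under the same hypothesis we obtain polynomial inapproximability for zonotope containment, for the $\ell_p$–$\ell_q$ distortion of a subspace with $1\le p<q<2$, and for the null space constant of compressed sensing.

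## 1. INTRODUCTION

Thach [19] showed that quasiconjugation pairs reverse convex programs with convex maximization problems, without a duality gap. It is natural to ask how difficult such a pair is. We consider the problem

$$\mu_{p,q}(B)=\min\{\|Bx\|_p:\ \|x\|_q\ge1\},\tag{Q}$$

where $B$ is a rational $m\times n$ matrix of rank $n$. Let $p',q'$ be the conjugate exponents, and let $\|\cdot\|_Z$ be the Minkowski functional of $Z=\{B^Ty:\|y\|_{p'}\le1\}$. By Example 2.4 and Theorem 5.1 of [19], the dual can be written as

$$\max\{\|v\|_Z:\ \|v\|_{q'}\le1\},\tag{Q*}$$

and its value is $1/\mu_{p,q}(B)$.

For $p=q=2$ this is the eigenvalue pair of [19, Application 6.1]. For $p=q=1$ the set $Z$ is a zonotope, and one asks for the largest multiple of the cube that it contains. This is a bilinear program of the kind considered in [19, Application 6.3].

Zonotope containment is coNP-complete (Kulmburg and Althoff [14]). It can be approximated within $O(\sqrt{n/\log n})$ by a randomized algorithm (Eisenbrand, Rothvoss, Russo, and Skorupinski [7]). That factor is optimal when the outer body is known only through an oracle (Khot and Naor [13]), but oracle bounds do not apply to a given matrix. For the closely related operator norms, the known hardness factors have the form $2^{(\log n)^{1-\varepsilon}}$ (Bhaskara and Vijayaraghavan [3], Bhattiprolu *et al.* [5]). This is smaller than every power of $n$.

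Our aim is to prove a lower bound which is a power of the size of the matrix. We assume the Exponential Time Hypothesis (ETH), namely that 3-SAT in $k$ variables cannot be decided in time $2^{o(k)}$. We show that, for fixed rational $p,q\in[1,2)$, no polynomial time algorithm approximates (Q) or (Q\*) within $m^c$, for some $c=c(p,q)>0$. For $q\le2\le p<\infty$ a constant factor is attainable. Hence, for each $q<2$, the approximability jumps from a constant to a power exactly at $p=2$. We do not determine the best $c$, and our lower bound does not cover $q\ge2$.

Section 2 attaches a seminorm to each rank condition on a binary matrix. Section 3 rounds a function to a matrix without increasing these seminorms by much. Section 4 expresses satisfiability by rank conditions on a matrix whose order is much smaller than the length of the formula. The main theorem is proved in Section 5 and applied in Section 6. Section 7 discusses earlier work.

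## 2. RANK TESTS AND THEIR SEMINORMS

Fix $p,q\in[1,2)$ and put $V=\mathbb F_2^\ell$. The symbol $\mathbb E$ denotes a uniform average. The variable of (Q) will be a function $f:V\times V\to\mathbb R$, and we write $|f|_q=(\mathbb E|f|^q)^{1/q}$. For an $\ell\times\ell$ matrix $X$ over $\mathbb F_2$ put

$$\chi_X(u,v)=(-1)^{v^TXu}.$$

DEFINITION 2.1. A *rank test* $\tau=(L,R,D,r)$ consists of three $\ell\times\ell$ matrices over $\mathbb F_2$ and an integer $0\le r\le\ell$. The *excess* of $X$ is

$$e_\tau(X)=\operatorname{rank}(LXR+D)-r.$$

The *seminorm* of $\tau$ is given by

$$\|f\|_\tau^p=2^{-(2-p)r}\,\mathbb E_{u,v}\sum_{\xi,\zeta}\Big|\mathbb E_{y,z}\,f(u+Ry,\,v+L^Tz)\,(-1)^{z^TDy+\xi\cdot y+\zeta\cdot z}\Big|^p,\tag{1}$$

where all variables range over $V$. Smaller matrices are always padded with zeros.

Thus $\|f\|_\tau$ is the $\ell_p$ norm of a list of $2^{4\ell}$ linear forms in $f$.

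EXAMPLE 2.1. Put

$$a(u,w)=\mathbb E_vf(u,v)(-1)^{v\cdot w},\qquad a^*(v,w)=\mathbb E_uf(u,v)(-1)^{u\cdot w}.$$

The *row test* $(I,0,0,0)$ and the *column test* $(0,I,0,0)$ have the norms

$$\|f\|_{\rm row}^p=\mathbb E_u\sum_w|a(u,w)|^p,\qquad \|f\|_{\rm col}^p=\mathbb E_v\sum_w|a^*(v,w)|^p.$$

Every matrix has excess $0$ in both tests.

EXAMPLE 2.2. Let $Y$ be a square submatrix of $X$ whose rows and columns are divided, in the same way, into $g$ blocks. For a set $S$ of blocks, $\operatorname{rank}Y[S,S^c]$ is the excess of a rank test. We call these $2^g$ tests the *cut tests* of $Y$. Their excesses all vanish if $Y$ is block diagonal.

EXAMPLE 2.3. The matrix

$$\begin{pmatrix}x_1&1&0\\0&x_2&1\\0&0&x_3\end{pmatrix}$$

has rank $3$ if $x_1=x_2=x_3=1$, and rank $2$ otherwise. For given $\epsilon_1,\dots,\epsilon_t\in\mathbb F_2$, the column $(x_i+x_1+\epsilon_i)_{i\le t}$ has rank $0$ if $x_i=x_1+\epsilon_i$ for all $i$, and rank $1$ otherwise. Both matrices have the form $L\operatorname{diag}(x)R+D$. In the second case $R$ is a column of ones.

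LEMMA 2.1. *The seminorm of a rank test is invariant under translations of $V\times V$ and under multiplication by characters of $V\times V$. Moreover,*

$$\|\chi_X\|_\tau^p=2^{(2-p)e_\tau(X)}.\tag{2}$$

*Proof.* A translation is absorbed by the average over $(u,v)$. Multiplication by a character permutes the pairs $(\xi,\zeta)$ and changes signs.

For $f=\chi_X$, the inner averages in (1) are, up to order and sign, the Fourier coefficients of $(-1)^{z^T(LXR+D)y}$. Let $\rho$ be the rank of $LXR+D$. After changes of basis this function is $(-1)^{y_1z_1+\dots+y_\rho z_\rho}$. It has $4^\rho$ nonzero coefficients, each of modulus $2^{-\rho}$. This gives (2). ∎

LEMMA 2.2. *Let $\psi$ be the product of $\chi_X$ and a character. Then, for every $f$ and every rank test $\tau$,*

$$|\mathbb E f\psi|\cdot\|\chi_X\|_\tau\le\|f\|_\tau.$$

*Proof.* For $x\in V\times V$ one has

$$(\mathbb Ef\psi)\,\psi(x)=\mathbb E_t\,f(x+t)\,\psi(x+t)\psi(x).$$

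The exponent of $\psi$ is quadratic. Hence, for fixed $t$, the function $\psi(x+t)\psi(x)$ is a character up to sign. So the right side is an average of functions of seminorm $\|f\|_\tau$. Finally, $\|\psi\|_\tau=\|\chi_X\|_\tau$ by Lemma 2.1. ∎

## 3. ROUNDING A FUNCTION TO A MATRIX

We use two results of additive combinatorics. Let $S$ be a nonempty subset of a finite vector space over $\mathbb F_2$, let $K\ge1$, and let $E(S)$ be the number of quadruples in $S^4$ with sum $0$.

* *Balog–Szemerédi–Gowers theorem* (see [18, Section 2.5]). If $E(S)\ge|S|^3/K$, then some $S'\subseteq S$ satisfies $|S'|\ge(2K)^{-C}|S|$ and $|S'+S'|\le(2K)^C|S'|$. Here $C$ is absolute.
* *Polynomial Freiman–Ruzsa theorem* (Gowers, Green, Manners, and Tao [9]). If $|S+S|\le K|S|$, then $S$ is covered by at most $2K^{12}$ cosets of a subspace of cardinality at most $|S|$.

Together they show that if $E(S)\ge|S|^3/K$, then some affine subspace $H$ satisfies

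$$|H|\le|S|,\qquad |S\cap H|\ge(2K)^{-C'}|S|,\tag{3}$$

with $C'$ absolute.

THEOREM 3.1. *Let $p,q\in[1,2)$. There is $C=C(p,q)$ with the following property. Suppose that*

$$\|f\|_{\rm row}\le1,\qquad\|f\|_{\rm col}\le1,\qquad|f|_q\ge\delta,$$

*where $0<\delta\le1$. Then there is a matrix $X$ such that*

$$\|\chi_X\|_\tau\le(2/\delta)^C\|f\|_\tau\qquad\text{for every rank test }\tau.$$

*Proof.* We write $\kappa$ for a number of the form $(\delta/2)^C$, where $C$ depends only on $p,q$ and may change from one occurrence to the next. By Lemma 2.2 it suffices to find $\psi$ with $|\mathbb Ef\psi|\ge\kappa$.

For the functions $a,a^*$ of Example 2.1, and for the functions $h,\mathcal Fh$ below, norms and inner products refer to $2^{-\ell}$ times the counting measure on $V\times V$. The operator

$$(\mathcal Fh)(v,w')=2^{-\ell}\sum_{u,w}h(u,w)(-1)^{u\cdot w'+v\cdot w}$$

is an isometry of $L^2$, has norm $1$ from $L^1$ to $L^\infty$, and sends $a$ to $a^*$. The inequalities of Hölder and Hausdorff–Young give

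$$\|a\|_2^2=\|a^*\|_2^2\le\|a^*\|_p\|a^*\|_{p'}\le\|a^*\|_p\|a\|_p\le1.$$

Put $s=\max\{p,q,4/3\}<2$. By interpolation between $p$ and $2$, and because $s\ge q$,

$$\|a\|_s\le1,\qquad\|a^*\|_s\le1,\qquad|f|_s\ge\delta.\tag{4}$$

*Step 1. Many rows have a large Fourier coefficient.* Put $\nu(u)^2=\mathbb E_vf(u,v)^2=\sum_wa(u,w)^2$. Then $\mathbb E\nu^2\le1$ and $\mathbb E\nu^s\ge\delta^s$. Let $\theta$ be the density of the set $U=\{u:\nu(u)\ge\delta/2\}$. By Hölder's inequality,

$$\delta^s/2\le\mathbb E[\nu^s1_U]\le\theta^{1-s/2}.$$

Since $s<2$, this gives $\theta\ge\kappa$.

By (4) and Markov's inequality, at least half of the points of $U$ satisfy $\sum_w|a(u,w)|^s\le2/\theta$. For these points,

$$\max_w|a(u,w)|^{2-s}\ge\theta\,\nu(u)^2/2\ge\kappa.$$

Choose one maximizing $w$ for each of them. We obtain a set $S\subseteq V\times V$ whose points have distinct first coordinates, with $\kappa2^\ell\le|S|\le2^\ell$ and $|a|\ge\kappa$ on $S$.

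*Step 2. The set $S$ has many additive quadruples.* Let $h=1_S\operatorname{sign}a$, and let $s'$ be conjugate to $s$. By (4),

$$\kappa\le\langle a,h\rangle=\langle a^*,\mathcal Fh\rangle\le\|\mathcal Fh\|_{s'}.$$

Here $2<s'\le4$ and $\|\mathcal Fh\|_2=\|h\|_2\le1$. So interpolation gives $\|\mathcal Fh\|_4\ge\kappa$. Expanding the fourth power, we get $\|\mathcal Fh\|_4^4\le2^{-3\ell}E(S)$. Hence $E(S)\ge\kappa|S|^3$.

*Step 3. A large part of $S$ lies on an affine graph.* Take $H$ as in (3). Its projection on the first coordinate has at least $|S\cap H|\ge\kappa|H|$ points. Therefore its fibers have at most $1/\kappa$ points, and $H$ is covered by at most $1/\kappa$ graphs of affine maps $V\to V$. One of these, say the graph of $u\mapsto Xu+w_0$, contains at least $\kappa2^\ell$ points of $S$. Thus the function

$$\sigma(u)=a(u,Xu+w_0)$$

satisfies $\mathbb E\sigma^2\ge\kappa$.

*Step 4. The choice of the character.* The Fourier coefficients of $\sigma$ are

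$$\hat\sigma(\xi)=\mathbb E_{u,v}f(u,v)\chi_X(u,v)(-1)^{w_0\cdot v+\xi\cdot u}=\mathbb E_v(-1)^{w_0\cdot v}a^*(v,X^Tv+\xi).\tag{5}$$

The last expression, Jensen's inequality and (4) give $\sum_\xi|\hat\sigma(\xi)|^s\le1$. Hence

$$\max_\xi|\hat\sigma(\xi)|^{2-s}\ge\sum_\xi\hat\sigma(\xi)^2=\mathbb E\sigma^2\ge\kappa.$$

The middle expression in (5) now supplies the required $\psi$. ∎

## 4. STORING A FORMULA IN A MATRIX OF SMALL ORDER

The function $f$ has $4^\ell$ values. So $\ell$ must be much smaller than the length of the formula, and yet an unsatisfiable formula must force an excess proportional to $\ell$. We begin with a stability property of the cut tests.

LEMMA 4.1. *If the mean excess of the cut tests of $Y$ is at most $e$, then there is a block diagonal matrix $Y'$ over $\mathbb F_2$ with $\operatorname{rank}(Y-Y')\le32e$.*

*Proof.* Let $P_S$ be the projection on the blocks in $S$, and put $C_S=YP_S+P_SY$. Then

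$$\operatorname{rank}C_S=\operatorname{rank}Y[S,S^c]+\operatorname{rank}Y[S^c,S],$$

which has mean at most $2e$. We have $C_S=C_T+C_{S\triangle T}$. Averaging over $T$ gives $\operatorname{rank}C_S\le4e$ for every $S$.

Extend the scalars to $\mathbb F_4=\mathbb F_2(\omega)$. Let $\Gamma$ be the group of matrices which are a nonzero scalar on each block. Every $\gamma\in\Gamma$ has the form $P_S+\omega P_T$. So $\operatorname{rank}(\gamma Y\gamma^{-1}-Y)\le8e$.

Let $W=\{(u,Yu)\}$ be the graph of $Y$, and let $\Gamma$ act on both coordinates. For subspaces put

$$d(U,U')=\dim U+\dim U'-2\dim(U\cap U'),\qquad\varphi(U)=\mathbb E_\gamma\,d(U,\gamma W).$$

Then $\varphi(W)\le16e$. The function $U\mapsto\dim(U\cap\gamma W)$ is supermodular, so

$$\varphi(U\cap U')+\varphi(U+U')\le\varphi(U)+\varphi(U').$$

Thus the minimizers of $\varphi$ are closed under intersection. Since $\varphi$ is $\Gamma$-invariant, so is its smallest minimizer $U$. Consequently

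$$d(U,W)=\varphi(U)\le16e.$$

The linear span of $\Gamma$ contains the projection on each block. Hence $U$ is a direct sum of subspaces, one for each block. Choose a block diagonal matrix $Y''$ such that $(u,Y''u)\in U$ whenever $u$ is the first coordinate of a point of $U$.

If $(u,Yu)\in U\cap W$, then $(0,(Y-Y'')u)\in U$. The vectors of $U$ with first coordinate $0$ meet $W$ trivially. Therefore

$$\operatorname{rank}(Y-Y'')\le\big(\dim W-\dim(U\cap W)\big)+\big(\dim U-\dim(U\cap W)\big)\le16e.$$

Write $Y''=Y'+\omega Y_1$ with $Y',Y_1$ over $\mathbb F_2$. Then $Y-Y'$ is a linear combination of $Y-Y''$ and its entrywise conjugate. So its rank is at most $32e$. ∎

The next lemma is a version of a construction of Fischer *et al.* [8]. A matching is *induced* if no other edge of the graph joins two of its vertices.

LEMMA 4.2. *Let $b\ge2$, let $h$ be an even integer with $h\ge8\ln(2b)$, and put $s=(2h)^h/4$. There is a bipartite graph with $4s$ vertices on each side whose edge set is the disjoint union of $b$ induced matchings $M_1,\dots,M_b$, each of size $s$. It can be constructed in time polynomial in $s$.*

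*Proof.* For a fixed $z\in\{\pm1\}^h$, at most a fraction $2\exp(-h/8)\le1/b$ of all sign vectors $z'$ satisfy $|z\cdot z'|>h/2$. So we can choose greedily $z_1,\dots,z_b\in\{\pm1\}^h$ with $|z_i\cdot z_j|\le h/2$ for $i\ne j$.

Let both sides of the graph be $(\mathbb Z/2h\mathbb Z)^h$, and put

$$A_i=\{y:\ z_i\cdot y\in\{0,\dots,h/2-1\}\},\qquad M_i=\{(y,y+z_i):y\in A_i\}.$$

Then $|A_i|=s$. Suppose that an edge $(y,y+z_j)$ with $j\ne i$ joins two vertices of $M_i$. Then $y$ and $y+z_j-z_i$ both lie in $A_i$. So $z_i\cdot(z_i-z_j)$ is congruent modulo $2h$ to an integer of modulus less than $h/2$. This is impossible, because it lies in $[h/2,3h/2]$. ∎

Fix integers $\Delta\ge3$ and $K\ge1$. Let $\Phi$ be a formula in conjunctive normal form with three literals in each clause, in which every variable occurs at most $\Delta$ times.

DEFINITION 4.1. A *position* is an occurrence of a literal in $\Phi$. A *group* is either the set of positions of one clause or the set of positions of one variable.

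Let $N$ be the number of positions, and put $b=\lceil\log^KN\rceil$. Distribute the clause groups greedily among $b$ *clause batches*, each with at most $N/b+\Delta$ positions. Distribute the variable groups among $b$ *variable batches* in the same way. Every position lies in one batch of each kind.

LEMMA 4.3. *For large $N$ one can, in polynomial time, identify the positions with the edges of a bipartite graph having $\ell=(4+o(1))N/b$ vertices on each side, and partition the positions into sets called words, so that:*

(i) *the graph is a disjoint union of subgraphs, called banks, each with equally many vertices on its two sides;*

(ii) *every word lies in one bank, and every batch is a union of words lying in distinct banks;*

(iii) *every batch is an induced matching.*

*Proof.* Take the least admissible $h$ in Lemma 4.2. Then $h=O(\log\log N)$, so $s=N^{o(1)}$. Split the intersection of clause batch $i$ and variable batch $j$ into words of size $s$ and at most one smaller word. Each batch then contains at most

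$$g=\lceil(N/b+\Delta)/s\rceil+b$$

words.

Regard each word as an edge joining its two batches. This gives a bipartite multigraph of maximum degree at most $g$. By König's theorem it has a proper edge coloring with $g$ colors.

For each color take a copy of the vertex set in Lemma 4.2; this is a bank. Place each word of that color on edges of $M_i$, where $i$ is its clause batch. Words of one color have distinct indices $i$, so each of them is an induced matching in its bank. This proves (i)–(iii), with $\ell=4sg=(4+o(1))N/b$. ∎

THEOREM 4.1. *Let $\eta>0$ and let $N$ be large. From $\Phi$ one can construct, in time $2^{O(\ell)}$, a list of $4b+1$ families of rank tests, each with at most $2^\ell$ members, such that:*

(i) *if $\Phi$ is satisfiable, then some matrix has excess $0$ in all the tests;*

(ii) *if every assignment violates at least $\eta N$ clauses, then every matrix has mean excess at least $\eta\ell/(1000\Delta)$ in one of the families.*

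*Proof.* Index the rows and columns of $X$ by the two sides of the graph in Lemma 4.3. For a batch $\beta$, let $X_\beta$ be the square submatrix on the vertices of $\beta$, ordered so that the positions of $\beta$ lie on the diagonal.

Consider a binary vector $x$ indexed by the positions, where $1$ means that the literal is false. A clause group is *violated* if its three entries are $1$. A variable group is *violated* if its entries do not come from one truth value of the variable. Taking direct sums of the matrices in Example 2.3, we obtain $L_\beta,R_\beta,D_\beta,r_\beta$ such that

$$\operatorname{rank}\big(L_\beta\operatorname{diag}(x_\beta)R_\beta+D_\beta\big)-r_\beta=\#\{\text{violated groups of }\beta\}.\tag{6}$$

The families are the following:

(a) the cut tests of $X$, with the banks as blocks;

(b) for each batch $\beta$, the cut tests of $X_\beta$, with blocks of size one;

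(c) for each batch $\beta$, the single test with excess $\operatorname{rank}(L_\beta X_\beta R_\beta+D_\beta)-r_\beta$.

(i) Let $x$ come from a satisfying assignment. Write its entries on the edges of the graph, and put zeros elsewhere in $X$. Then $X$ is block diagonal. By Lemma 4.3(iii), $X_\beta=\operatorname{diag}(x_\beta)$ for every $\beta$. So all the excesses vanish.

(ii) Let $e\ge0$ be the largest mean excess of $X$ in a family. By Lemma 4.1 there are a matrix $X'$, block diagonal with respect to the banks, and diagonal matrices $\Lambda_\beta$ such that

$$\operatorname{rank}(X-X')\le32e,\qquad\operatorname{rank}(X_\beta-\Lambda_\beta)\le32e.$$

For each word $w$, define the submatrix $X'_w$ as for batches, and choose $x_w$ to minimize $\operatorname{rank}(X'_w-\operatorname{diag}(x_w))$. This defines a single vector $x$, independent of the batches.

By Lemma 4.3(ii), $X'_\beta$ is the direct sum of the matrices $X'_w$ with $w\subseteq\beta$. Rank is additive on direct sums, so

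$$\operatorname{rank}(X'_\beta-\operatorname{diag}(x_\beta))\le\operatorname{rank}(X'_\beta-\Lambda_\beta)\le64e.$$

Hence $\operatorname{rank}(X_\beta-\operatorname{diag}(x_\beta))\le96e$. By (6) and test (c), each batch has at most $97e$ violated groups. There are thus at most $194be$ violated groups in all.

Give each variable the value which $x$ indicates at its first position. A clause can be false only if its own group, or the group of one of its variables, is violated. So $\eta N\le194\Delta be$. Since $\ell\le5N/b$ for large $N$, assertion (ii) follows. ∎

## 5. INAPPROXIMABILITY OF THE PRIMAL–DUAL PAIR

We use ETH through the following standard consequence.

PROPOSITION 5.1. *Assume ETH. There are constants $\Delta,K$ and $\eta>0$ such that no algorithm running in time $2^{O(N/\log^KN)}$ distinguishes, among the formulas considered in Section 4, the satisfiable ones from those for which every assignment violates at least $\eta N$ clauses.*

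*Proof.* By the sparsification lemma [10], ETH excludes time $2^{o(k)}$ for 3-SAT with $k$ clauses. Dinur's PCP theorem of quasilinear length [6], followed by the reduction to bounded occurrence [16], transforms such a formula into an instance of the stated problem with $N\le k\log^{K-1}k$, for a suitable constant $K$. The algorithm would therefore decide it in time $2^{O(k/\log k)}$. ∎

THEOREM 5.1. *Assume ETH, and let $p,q\in[1,2)$ be rational. There is $c=c(p,q)>0$ such that no polynomial time algorithm, given a rational $m\times n$ matrix $B$ of rank $n$, distinguishes the cases*

$$\mu_{p,q}(B)\le1\qquad\text{and}\qquad\mu_{p,q}(B)>m^c.\tag{7}$$

*In particular, neither* (Q) *nor* (Q\*) *can be approximated in polynomial time within the factor $m^c$.*

*Proof.* Let $\Phi$ be an instance of the problem in Proposition 5.1, with $N$ large. To the families of Theorem 4.1 add two more, consisting of the row test and of the column test. Denote the families by $\mathcal T_1,\dots,\mathcal T_J$, where $J=4b+3$, and put

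$$\|f\|_\Phi^p=\sum_{j=1}^J\mathbb E_{\tau\in\mathcal T_j}\|f\|_\tau^p.$$

This is a norm, since it dominates $\|f\|_{\rm row}$. By (2),

$$\|\chi_X\|_\Phi^p=\sum_{j=1}^J\mathbb E_{\tau\in\mathcal T_j}2^{(2-p)e_\tau(X)}.\tag{8}$$

By (1), $\|f\|_\Phi$ is the $\ell_p$ norm of $m\le J2^{5\ell}\le2^{6\ell}$ linear forms in the $n=4^\ell$ values of $f$. Each form is a positive multiple of a form with integer coefficients. Rescaling and rounding these multipliers, we obtain in time $2^{O(\ell)}$ a rational matrix $B$ of rank $n$ such that

$$\frac{\|f\|_\Phi}{2J\,|f|_q}\le\frac{\|Bf\|_p}{\|f\|_q}\le\frac{\|f\|_\Phi}{J\,|f|_q}\qquad(f\ne0).\tag{9}$$

The norms in the middle term are the ordinary, unnormalized ones.

Suppose that $\Phi$ is satisfiable. By Theorem 4.1(i) and (8), some $X$ has $\|\chi_X\|_\Phi=J^{1/p}\le J$. Since $|\chi_X|_q=1$, inequality (9) gives $\mu_{p,q}(B)\le1$.

Suppose now that every assignment violates at least $\eta N$ clauses. Theorem 4.1(ii), formula (8) and Jensen's inequality give

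$$\|\chi_X\|_\Phi\ge2^{c_1\ell}\quad\text{for every }X,\qquad\text{where } c_1=\frac{(2-p)\eta}{1000\,p\,\Delta}.$$

Let $\|f\|_\Phi=1$, and put $\delta=\min\{1,|f|_q\}$. Theorem 3.1 provides a matrix $X$ with $\|\chi_X\|_\Phi\le(2/\delta)^C$. Hence $\delta\le2^{1-c_1\ell/C}<1$, and so $|f|_q=\delta$. By (9),

$$\mu_{p,q}(B)\ge\frac{2^{c_1\ell/C}}{4J}.$$

Since $J=2^{o(\ell)}$, this exceeds $m^c$ for $c=c_1/(12C)$ and large $N$.

A polynomial time algorithm for (7) would thus run in time $2^{O(\ell)}=2^{O(N/\log^KN)}$, contrary to Proposition 5.1. The assertion about (Q\*) follows because its value is $1/\mu_{p,q}(B)$. ∎

*Remark 5.1.* The condition $p<2$ cannot be relaxed, as the known semidefinite relaxation shows (cf. Nesterov [15]). Let $q\le2\le p<\infty$, let $b_j^T$ be the rows of $B$, and consider the convex program

$$\sigma^q=\max\Big\{\sum_iY_{ii}^{q/2}:\ Y\succeq0,\ \sum_j(b_j^TYb_j)^{p/2}\le1\Big\}.$$

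Matrices of rank one show that $\sigma\ge1/\mu_{p,q}(B)$. Let $x$ be a centered Gaussian vector whose covariance is an optimal $Y$, and let $g_r$ be the $L^r$ norm of a standard Gaussian variable. Then

$$\mu_{p,q}(B)\,g_q\,\sigma\le(\mathbb E\|Bx\|_p^q)^{1/q}\le(\mathbb E\|Bx\|_p^p)^{1/p}\le g_p.$$

So $1/\sigma$ approximates $\mu_{p,q}(B)$ within the constant $g_p/g_q$.

## 6. APPLICATIONS

Throughout this section ETH is assumed. We take $B$ as in (7) and write $G=m^c$.

*Application 6.1 (zonotope containment).* For $p=q=1$ and $Z=B^T[-1,1]^m$ we have the pair

| Primal | Dual |
|---|---|
| minimize $\lVert Bx\rVert_1$ subject to $\lVert x\rVert_1\ge1$ | maximize $\lVert v\rVert_Z$ subject to $v\in[-1,1]^n$ |

The number $\mu_{1,1}(B)$ is the largest $t$ with $t[-1,1]^n\subseteq Z$. Since $m\ge n$, Theorem 5.1 gives the following statement.

*There is an absolute constant $c>0$ such that the largest scale at which one zonotope in $\mathbb R^n$ fits into another cannot be approximated in polynomial time within $n^c$. This holds when both are given by generators and the inner one is the cube.*

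So the factor $O(\sqrt{n/\log n})$ of [7] cannot be replaced by $n^{o(1)}$ for explicit zonotopes. For randomized algorithms this conclusion requires the randomized form of ETH.

*Application 6.2 (distortion of subspaces).* Let $1\le p<q<2$ be rational. Up to a normalizing power of $M$, the $\ell_p$–$\ell_q$ distortion of a subspace $E\subseteq\mathbb R^M$ is

$$d_{p,q}(E)=\max\{\|z\|_q:\ z\in E,\ \|z\|_p\le1\}.$$

*There is $c'=c'(p,q)>0$ such that $d_{p,q}(E)$ cannot be approximated in polynomial time within $M^{c'}$.*

Indeed, consider the subspace

$$E=\{(x,\lambda Bx,\dots,\lambda Bx):x\in\mathbb R^n\}\tag{10}$$

with $t$ copies of $\lambda Bx$, so that $M=n+tm$. Choose $t$, polynomial in $m$, with $t^{1/p-1/q}\ge2nG$. Choose a rational $\lambda$ with $n\le t^{1/p}\lambda\le2n$.

In the first case of (7), take $x$ with $\|x\|_q=1$ and $\|Bx\|_p\le1$. The corresponding $z\in E$ has $\|z\|_q\ge1$ and $\|z\|_p\le3n$. In the second case, every $z\in E$ satisfies

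$$\|z\|_q\le\|x\|_q+t^{1/q}\lambda\|Bx\|_p\le\frac2G\|Bx\|_p\le\frac{2}{nG}\|z\|_p.$$

The two cases differ by the factor $G/6$, and $M$ is polynomial in $m$.

*Application 6.3 (the null space constant).* For a matrix $A$ with $M$ columns put

$$\gamma_k(A)=\max\Big\{\sum_{i\in S}|z_i|:\ Az=0,\ \|z\|_1\le1,\ |S|\le k\Big\}.$$

Minimization of the $\ell_1$ norm recovers every $k$-sparse vector from its image under $A$ if and only if $\gamma_k(A)<1/2$ (see [11]). Exact computation of $\gamma_k$ is NP-hard (Tillmann and Pfetsch [20]). We obtain polynomial gaps in the sparsity and in the constant simultaneously.

*For every $\varepsilon\in(0,1/2)$ there is $c'>0$ such that no polynomial time algorithm distinguishes*

$$\gamma_{M^\varepsilon}(A)\ge1-M^{-c'}\qquad\text{from}\qquad\gamma_{M^{1-\varepsilon}}(A)\le M^{-c'}.$$

To see this, take $p=q=1$ and let $A$ have the kernel (10), with

$$t=m^{\lceil4/\varepsilon\rceil},\qquad G^{-1/2}\le t\lambda\le2G^{-1/2}.$$

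Then $n\le m\le M^{\varepsilon/4}$ and $M\le2tm$.

In the first case of (7), some $z\in E$ has all but a fraction $2G^{-1/2}$ of its $\ell_1$ norm on the first $n$ coordinates. In the second case, these coordinates carry at most a fraction $G^{-1/2}$ of the norm of any $z\in E$, and each other coordinate carries at most a fraction $1/t$. Hence

$$\gamma_{M^{1-\varepsilon}}(A)\le G^{-1/2}+M^{1-\varepsilon}/t\le G^{-1/2}+2M^{-3\varepsilon/4}.$$

Since $M$ is polynomial in $m$, the assertion follows.

## 7. DISCUSSION

For a square matrix $B$, the value of (Q\*) is the $p\to q$ operator norm of $B^{-1}$. The hardness results for operator norms in [3, 5] amplify a constant gap by tensor powers. Each power multiplies the logarithm of the gap and the logarithm of the dimension by the same number, so this method does not reach a factor $n^c$.

Those results assume only that NP has no quasipolynomial time algorithms (deterministic or randomized, depending on the range of exponents). Theorem 5.1 assumes ETH and uses rectangular matrices. To the best of our knowledge, it is the first polynomial lower bound for the explicitly given problems of Sections 5 and 6.

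Several ingredients come from earlier work.

* Reductions of subexponential size under ETH are familiar from Aaronson, Impagliazzo, and Moshkovitz [1].
* The passage from many additive quadruples to an affine map in Theorem 3.1 follows the proof of the inverse theorem for the third uniformity norm (see Samorodnitsky [17]). The polynomial bound of [9] is what makes our gap polynomial.
* Lemma 2.2 is the usual expression of the projection on a stabilizer state as an average of Pauli operators.
* Lemma 4.1 belongs to the circle of results on almost invariant subgroups and subspaces (Bergman and Lenstra [2], Kazhdan and Polishchuk [12]).
* The graphs of Lemma 4.2 are essentially those of [8].

The new step is their combination. Induced matchings allow a matrix of order $\ell$ to hold far more than $\ell$ bits, and each batch of these bits can be read, up to few errors, after a perturbation of small rank. The seminorms (1) then turn an excess of rank into an exponential penalty.

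The Euclidean case $p=1$, $q=2$ is the subject of a recent paper of Bhattiprolu [4]. Our construction fails for $q=2$. Indeed, let $f$ be $2^\ell$ times the indicator function of one point. Then $|f|_2=1$, and

$$\|f\|_\tau^p=2^{(2-p)(\operatorname{rank}L+\operatorname{rank}R-\ell-r)}\le1$$

for every test used above, whatever the formula is. For $q<2$ this function has exponentially small $|f|_q$ and does no harm. We also do not know whether the exponent $1/2$ of [7] is the true one for explicit zonotopes, or whether ETH can be replaced by $\mathrm P\ne\mathrm{NP}$ in Theorem 5.1.
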